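# Universal asymptotic sufficiency of directions for spiked covariance

Claude

*Autonomous unpublished manuscript*

**Abstract.** To test that a multinormal covariance matrix is spiked, Ley, Paindaveine and Verdebout project the observations on the unit sphere and treat them as directional data. We ask how much information this projection destroys. Consider $n$ observations in dimension $p$ and at most $r$ spikes. We show that the Le Cam distance between the directions and the whole sample, the latter taken up to one common scale factor, is of exact order $\min\{1,\sqrt{r/\min(n,p)}\}$. The constants are absolute, no relation between $n$ and $p$ is assumed, and the spikes may have any sizes. As $n$ and $p$ diverge, the directions are thus asymptotically sufficient if and only if $r=o(\min(n,p))$. In that case, every scale-invariant Gaussian procedure has a counterpart with asymptotically the same distribution under all elliptical laws.

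## 1 Introduction

When the dimension $p$ is comparable to the sample size $n$, or exceeds it, inference on a covariance matrix usually rests on a structural assumption. A standard one is the spiked model of [9], in which the covariance matrix is a multiple of the identity plus a matrix of low rank $r$. For Gaussian data this model is understood in detail, including the phase transition for spikes of size $\sqrt{p/n}$ and the power envelopes below it; see [2] and [14].

In [12], the hypothesis of a single spike in a given direction $\theta_0$ is tested by projecting the observations on the unit sphere and applying a high-dimensional Watson test. The resulting null asymptotics are *universal*: they hold however $p$ grows with $n$. The projected observations, also called spatial signs, have the same distribution for all centred elliptical laws with a given shape, and they have been studied extensively. For fixed $p$, their efficiency for shape under normality is $p/(p+2)$ [16], and their limit experiments for weak spikes are derived in [15]. In high dimensions, Tyler's estimator, which uses directions only, obeys the Marčenko–Pastur law [19] and attains the Gaussian rate of convergence [5, 10]. Limit theorems for the sign covariance matrix are given in [11]. Recently, [18] obtained sign tests for spike directions and eigenspaces when $p/n$ converges and $r=o(p)$.

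These results concern a fixed dimension or particular statistics. They leave open a question raised by the construction in [12]: *is anything lost by the projection itself, and is the answer universal too?* To our knowledge, the two experiments have not been compared for spiked covariance matrices in growing dimension.

We show that their Le Cam distance is of exact order $\sqrt{r/\min(n,p)}$, truncated at one. The upper bound provides a single randomization that turns the directions into an almost Gaussian sample. It works even when $p$ is much larger than $n$, and whether the spikes are undetectable or dominate the trace. It therefore transfers all scale-invariant tests, estimators and confidence sets at once. The lower bound shows, in particular, that the loss does not vanish as $p\to\infty$ with $n$ fixed and large, even for one spike.

Two ideas in the proof come from elsewhere. Using each half of a sample to transform the other half goes back to [13]. Hiding small errors in individual observations by symmetrizing the sample is a device used in sample amplification [1]. Our analysis of it is a rotational analogue of the expansion developed in [7] for permutations.

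Section 2 defines the experiments. Section 3 states the main result and reduces it to six lemmas. Section 4 returns to tests of spikedness, and the lemmas are proved in the Appendix.

## 2 The Gaussian and directional experiments

Let $Y=(Y_1,\ldots,Y_n)$ be a $p\times n$ matrix with independent $\mathcal N_p(0,\sigma^2\Sigma)$ columns, where $\sigma>0$ and
$$\Sigma\in\mathcal M_r:=\{I_p+LL^\top: L\in\mathbb R^{p\times r}\},\qquad 1\le r<p .$$
We write $\|\cdot\|$ for Euclidean and operator norms and $\|\cdot\|_F$ for the Frobenius norm. The *directional experiment* observes $X=(X_1,\ldots,X_n)$, with $X_i=Y_i/\|Y_i\|$. The *Gaussian experiment* observes
$$[Y]:=Y/\|Y\|_F ,$$
which is the maximal invariant for the nuisance parameter $\sigma$. Neither law depends on $\sigma$, so we set $\sigma=1$.

The common scale has to be removed, since $X$ carries no information on $\sigma$. Assuming $\sigma$ known would not help, as the power envelopes of [14] for known and unknown scale differ.

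Since $X$ is a function of $[Y]$, the Le Cam distance between the two experiments is
$$\Delta_{n,p,r}:=\inf_{\mathcal K}\ \sup_{\Sigma\in\mathcal M_r} d_{\rm TV}\big(\mathcal K(X),[Y]\big).$$
Here $\mathcal K$ ranges over the randomized maps that do not depend on $\Sigma$, and $d_{\rm TV}\in[0,1]$ is the total variation distance between laws.

Throughout, we put
$$m=\min(n,p),\qquad M=\max(n,p),\qquad \varepsilon=\sqrt{r/m}.$$
We write $Y=\Sigma^{1/2}Z$ with $Z$ standard Gaussian, so that the $U_i=Z_i/\|Z_i\|$ are uniform on the sphere. Unless stated otherwise, $c$ and $C$ are positive absolute constants that may change from line to line. The phrase "$\varepsilon$ is small" means that $\varepsilon$ is below a suitable absolute constant. This forces $m$ to be large, because $\varepsilon\ge m^{-1/2}$.

## 3 The cost of projecting on the sphere

Our main result determines $\Delta_{n,p,r}$ up to constants.

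**Theorem 3.1.** *There are absolute constants $c,C,m_0>0$ such that, whenever $\min(n,p)\ge m_0$ and $1\le r<p$,*
$$c\,\min\Big\{1,\sqrt{\frac{r}{\min(n,p)}}\Big\}\ \le\ \Delta_{n,p,r}\ \le\ C\,\min\Big\{1,\sqrt{\frac{r}{\min(n,p)}}\Big\}.$$
*In particular, if $p_n\to\infty$ in an arbitrary way, then $\Delta_{n,p_n,r_n}\to0$ if and only if $r_n=o(\min(n,p_n))$.*

The spikes need not be bounded, separated or of comparable sizes, and $r$ is only an upper bound on their number.

A parameter count suggests part of the result. An efficiency loss of order $1/p$ affects about $rp$ parameters, and two centred normal laws in dimension $rp$ with variance ratio $1+2/p$ are at distance of order $\sqrt{r/p}$. The theorem confirms this heuristic for $n\ge p$ and shows that it underestimates the loss for $n=o(p)$.

We treat the two inequalities in turn.

**Proposition 3.1.** *For all $n,p,r$, we have $\Delta_{n,p,r}\le C\varepsilon$.*

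If $\Sigma$ were known, the vectors $\xi_iX_i/(X_i^\top\Sigma^{-1}X_i)^{1/2}$, with independent $\xi_i\sim\chi_p$, would form an exact Gaussian sample. Estimating $\Sigma^{-1}$ creates an error in each observation. A random rotation of the sample keeps these errors from accumulating, except through second moments.

**Lemma 3.1.** *Let $V$ be a $p\times k$ matrix with i.i.d. columns. Assume that these have second-moment matrix $\Gamma$ and an even, square-integrable density $1+g$ with respect to $\mathcal N_p(0,I_p)$. Let $O$ be an independent Haar orthogonal $k\times k$ matrix, and let $Z$ be a standard Gaussian $p\times k$ matrix. Then*
$$d_{\rm TV}(VO,Z)\le 800\,\big(\|g\|_{L^2}^2+k\|\Gamma-I_p\|_F^2\big)^{1/2}.$$

Accordingly, for a symmetric matrix $B$ and $k$ directions, define
$$\mathcal R_B(X_1,\ldots,X_k)=\Big(\frac{\xi_1X_1}{(X_1^\top BX_1)^{1/2}},\ldots,\frac{\xi_kX_k}{(X_k^\top BX_k)^{1/2}}\Big)O .$$
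The $\xi_i\sim\chi_p$ and $O$ are drawn independently, and a nonpositive $X_i^\top BX_i$ is replaced by one. Call $B$ *$K$-accurate* if
$$H:=\Sigma^{1/2}B\Sigma^{1/2}-I_p\quad\text{satisfies}\quad {\rm rank}\,H\le 2r,\qquad \|H\|\le K\sqrt{p/n}.$$
For $p>n$, this requires neither consistency nor positivity of $B$.

**Lemma 3.2.** *If $B$ is nonrandom and $K$-accurate, and $k\le n$, then*
$$d_{\rm TV}\big([\mathcal R_B(X_1,\ldots,X_k)],[(Y_1,\ldots,Y_k)]\big)\le C_K\,\varepsilon ,$$
*where $C_K$ depends on $K$ only.*

**Lemma 3.3.** *There is an absolute constant $K$ with the following property. If $\varepsilon$ is small, some measurable function $B$ of $\lfloor n/2\rfloor$ directions is $K$-accurate with probability at least $1-Ce^{-cm}$, for every $\Sigma\in\mathcal M_r$.*

Split $Y=(Y^{(1)},Y^{(2)})$, and likewise $X$, into blocks of $n_1=\lfloor n/2\rfloor$ and $n_2=n-n_1$ columns. The lemmas above recover each block only up to its own scale factor. The next one restores the relative scale.

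**Lemma 3.4.** *If $\varepsilon$ is small, there is a randomized map $\mathcal J$ such that, for every $\Sigma\in\mathcal M_r$,*
$$d_{\rm TV}\big(\mathcal J([Y^{(1)}],[Y^{(2)}]),[Y]\big)\le C\varepsilon .$$

*Proof of Proposition 3.1.* We may assume that $\varepsilon$ is small. Compute $B$ from $X^{(1)}$ by Lemma 3.3, and apply Lemma 3.2 conditionally on $X^{(1)}$. The pair $(X^{(1)},[\mathcal R_B(X^{(2)})])$ is then within $C\varepsilon+Ce^{-cm}\le C\varepsilon$ of $(X^{(1)},[Y^{(2)}])$.

Starting from the latter pair, compute a new $B$ from the directions of the columns of $[Y^{(2)}]$, and use it to transform $X^{(1)}$. By the same argument, the outcome is within $C\varepsilon$ of $([Y^{(1)}],[Y^{(2)}])$. Finally, apply $\mathcal J$. Randomized maps do not increase $d_{\rm TV}$, so the composition of the three maps has error at most $C\varepsilon$. $\square$

**Proposition 3.2.** *If $\varepsilon$ is small, then $\Delta_{n,p,r}\ge c\,\varepsilon$.*

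We will show that principal component analysis can be used to improve every directional estimator of the spike space. Consider the prior
$$\Sigma=I_p+\lambda P,\qquad \lambda=\kappa\sqrt{p/n},\qquad \kappa=10^7,$$
where $P$ is a uniformly distributed orthogonal projection of rank $r$. Let $a_1\ge\cdots\ge a_p$ be the eigenvalues of $A=YY^\top$, with orthonormal eigenvectors $u_j$. Put $\hat P=\sum_{j\le r}u_ju_j^\top$, which is a function of $[Y]$, and $P_{jl}=u_j^\top Pu_l$. In the next two lemmas, $\varepsilon$ is small and probabilities include the prior.

**Lemma 3.5.** *There are numbers $\rho>0$ and $\mu$, a $(P,Y)$-measurable event $\mathcal E$ and a $Y$-measurable event $\mathcal G$, both of probability at least $1-Ce^{-cm}$, such that:*

*(i) on $\mathcal E$, $\hat PP\hat P\succeq\rho\hat P$;*

*(ii) on $\mathcal G$, for $j\le r<l$, $\ \mathbb E[P_{ll}\mid Y]\le\rho/320$ and $\mathbb E[P_{jl}^2\mid Y]\le C\rho^2/m$;*

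*(iii) for $t>0$, $\ \Pr(|{\rm tr}(\hat PP)-\mu|>t\rho\varepsilon)\le Ct^{-2}+Ce^{-cm}$.*

**Lemma 3.6.** *There is an absolute constant $c_1>0$ such that every orthogonal projection $Q$ of rank $r$ that is a randomized function of $X$ satisfies*
$$\Pr\big(\|Q-\hat P\|_F^2\ge c_1\varepsilon^2\big)\ge c_1.$$

*Proof of Proposition 3.2.* Fix $\psi:\mathbb R\to[0,1]$ whose derivative is 1-Lipschitz, lies in $[0,1/8]$, and equals $1/8$ on $[-2,2]$. Let $w=t\rho\varepsilon$, where the absolute constant $t\ge1$ is chosen below. Assign to a rank-$r$ projection $Q$ the gain
$$\Psi(Q)=\psi\big(\{{\rm tr}(QP)-\mu\}/w\big).$$
Let $Q$ be any directional rule, and put
$$d=\tfrac12\|Q-\hat P\|_F^2,\qquad \delta=\rho d/w,\qquad x=\{{\rm tr}(\hat PP)-\mu\}/w .$$
Use superscripts for blocks relative to the range and the kernel of $\hat P$. Then ${\rm tr}(QP)={\rm tr}(\hat PP)-T_1+T_2+T_3$, where
$$T_1={\rm tr}\{(I_r-Q^{11})P^{11}\}\ge0,\quad T_2={\rm tr}(Q^{22}P^{22})\ge0,\quad T_3=2\,{\rm tr}(Q^{12}P^{21}).$$
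We have ${\rm tr}(I_r-Q^{11})={\rm tr}\,Q^{22}=d$ and $\|Q^{12}\|_F^2\le d$. In particular, $T_1\ge\rho d$ on $\mathcal E$.

Given $(Y,Q)$, the projection $P$ has density proportional to
$$\exp\{h\,{\rm tr}(AP)/2\},\qquad h=\lambda/(1+\lambda).\tag{1}$$
This law is invariant under the reflection of any one $u_j$. The entries $P_{jl}$, $j<l$, are therefore conditionally centred and uncorrelated. On $\mathcal G$, this gives
$$\mathbb E[T_2\mid Y,Q]\le\rho d/320,\qquad \mathbb E[T_3^2\mid Y,Q]\le C\rho^2d/m.\tag{2}$$
We claim that, on $\mathcal G$,
$$\mathbb E[\Psi(\hat P)-\Psi(Q)\mid Y,Q]\ge\min(\delta,1)\Big\{\frac{\Pr(|x|\le1\mid Y)}{16}-\frac1{64}\Big\}-2\Pr(\mathcal E^c\mid Y).\tag{3}$$

Suppose first that $\delta\le1$. Taylor's formula gives
$$\Psi(Q)\le\psi(x-T_1/w)+\psi'(x-T_1/w)\frac{T_3}{w}+\frac{T_3^2}{2w^2}+\frac{T_2}{8w}.$$
The second term is conditionally centred, because conjugating $P$ by $2\hat P-I_p$ fixes $(x,T_1)$ and changes the sign of $T_3$. By (2), the last two terms have total conditional mean at most $\delta(Cm^{-1/2}+1/2560)\le\delta/64$. Moreover, $\psi(x)-\psi(x-T_1/w)$ is nonnegative, and it is at least $\delta/8$ on $\mathcal E\cap\{|x|\le1\}$. This proves (3) in this case.

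Suppose next that $\delta>1$, so that $d\ge m^{-1/2}$. By (2), the conditional probability of $\{T_2+T_3>\rho d/2\}$ is at most $1/80+C/(md)\le1/64$. On $\mathcal E$ and outside this event, $\Psi(Q)\le\psi(x-1/2)$. Again (3) follows.

Now let $\mathcal W=\{\Pr(|x|\le1\mid[Y])\ge1/2\}$. We have $\Pr(\mathcal W^c)\le2\Pr(|x|>1)$, so Lemma 3.5(iii) allows us to fix $t$ with $\Pr(\mathcal W^c)\le c_1/2$. The rule $Q^+$ that equals $\hat P$ on $\mathcal W$ and $Q$ elsewhere is available in the Gaussian experiment. Since $\delta$ and $\mathcal W$ are determined by $([Y],Q)$, inequality (3) and Lemma 3.6 yield
$$\mathbb E\Psi(Q^+)-\mathbb E\Psi(Q)\ge\tfrac1{64}\mathbb E[\min(\delta,1)\mathbf 1_{\mathcal W}]-Ce^{-cm}\ge c\,\varepsilon .$$
The optimal Bayes gains of the two experiments thus differ by at least $c\varepsilon$. As $0\le\Psi\le1$, they differ by at most $\Delta_{n,p,r}$. $\square$

The sets $\mathcal M_r$ are nested, so $\Delta_{n,p,r}$ is nondecreasing in $r$. If $\varepsilon$ is not small and $m\ge m_0$, we apply Proposition 3.2 with $\lfloor cm\rfloor$ spikes. This completes the proof of Theorem 3.1.

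## 4 Testing for spikedness

Consider observations $\zeta_i\Sigma^{1/2}U_i$, where the $\zeta_i$ are arbitrary positive random variables. They need not have moments, and they may depend on each other and on the $U_i$. The directions are the same as in the Gaussian case. Let $\mathcal K$ be the map built in Proposition 3.1, which depends on $(n,p,r)$ only. For every scale-invariant test $\phi$,
$$\sup_{\Sigma\in\mathcal M_r}\big|\mathbb E\,\phi(\mathcal K(X))-\mathbb E\,\phi(Y)\big|\le C\varepsilon .\tag{4}$$
The same bound holds for the risk of any scale-invariant procedure under a loss with values in $[0,1]$.

Take the null hypothesis of [12], namely $\Sigma=I_p+\lambda\theta_0\theta_0^\top$ for some $\lambda>0$, and any set of alternatives in $\mathcal M_r$, with $\sigma$ unspecified. By the Hunt–Stein theorem, scale invariance does not reduce the Gaussian maximin power. If $\phi$ has level $\alpha$, then by (4) so does $\alpha(\alpha+C\varepsilon)^{-1}\phi(\mathcal K(X))$. Hence *directional tests of finite-sample level $\alpha$ attain the Gaussian maximin power up to $C\varepsilon/\alpha$, under every radial law.*

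The Watson test, by contrast, is not consistent against any sequence of centred Gaussian alternatives. At a level $\alpha\le1/2$, it rejects only if
$$R=\sum_{i<j}X_i^\top(I_p-\theta_0\theta_0^\top)X_j>0.$$
Given the $X_i$ up to sign, $R$ is a centred Rademacher chaos of order two, so $\mathbb ER^4\le81(\mathbb ER^2)^2$ by Bonami's inequality. Hölder's inequality then gives $\Pr(R\le0)\ge1/324$. By (4), this limitation comes from the use of the sample mean and not from the projection.

The general map $\mathcal K$ involves a nonconvex search, and we make no claim about its running time. For spikes up to any fixed multiple of the phase transition, no search is needed. Indeed, if $\|\Sigma-I_p\|\le K\sqrt{p/n}$, then $B=I_p$ is $K$-accurate, and Lemma 3.2 gives
$$d_{\rm TV}\Big(\frac{\sum_i\xi_i^2X_iX_i^\top}{\sum_i\xi_i^2},\ \frac{\sum_iY_iY_i^\top}{\sum_i\|Y_i\|^2}\Big)\le C_K\,\varepsilon .$$
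It then suffices to weight the sign covariance matrix by independent $\chi^2_p$ variables. For $K\ge\kappa$, the proof of Proposition 3.2 shows that no map achieves a better order.

## Appendix: proofs of Lemmas 3.1–3.6

We use the following standard facts, where $s_{\min}$ denotes the smallest singular value.

**(F1)** The singular values of a standard Gaussian $a\times b$ matrix, $a\le b$, lie within $\sqrt a+t$ of $\sqrt b$ with probability at least $1-2e^{-t^2/2}$ [4, Theorem II.13].

**(F2)** If moreover $b\ge\max(2a,20)$, then $\mathbb E s_{\min}^{-8}\le Cb^{-4}$. This follows by integrating the tail bound of [3]; see [6, Proposition A.3].

**(F3)** With probability at least $1-2e^{-t^2}$, for all unit vectors $v$, $(p\sum_{i\le k}(v^\top U_i)^2)^{1/2}$ lies within $C(\sqrt p+t)$ of $\sqrt k$ [17, Theorem 4.6.1].

When analysing a given $\Sigma$, we choose coordinates in which $\Sigma={\rm diag}(I_r+\Lambda,I_{p-r})$ with $\Lambda\succeq0$. We denote by $G$ the first $r$ rows of $Z$, so that
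$$Y^\top Y=Z^\top Z+G^\top\Lambda G.$$

*Proof of Lemma 3.1.* The operator $\Pi F(Z)=\mathbb E_OF(ZO)$ is an orthogonal projection in Gaussian $L^2$. Put $F_j=\prod_{i\le j}g(Z_i)$. Since permutation matrices are orthogonal, the density of $VO$ with respect to the law of $Z$ is
$$\Pi\prod_{i\le k}(1+g(Z_i))=1+\sum_{j=1}^k\binom kj\Pi F_j .$$
Let $g=\sum_dg_d$ be the Hermite decomposition of $g$. Only even degrees $d\ge2$ occur, and $\|g_2\|_{L^2}^2=\frac12\|\Gamma-I_p\|_F^2$.

Let $\omega$ be the operator norm of the upper left $j\times j$ block of $O$. Given $O$, the cross-covariance between the first $j$ columns of $Z$ and those of $ZO$ has norm $\omega$. Hermite components of different degrees in these two Gaussian vectors are uncorrelated, and those of a common degree $d$ have correlation at most $\omega^d$ [8, Chapter 4]. Hence
$$\|\Pi F_j\|_{L^2}^2=\mathbb E[F_j(Z)F_j(ZO)]\le\mathbb E\Big(\sum_d\omega^d\|g_d\|_{L^2}^2\Big)^j\le\mathbb E\big(\omega^2\|g_2\|_{L^2}^2+\omega^4\|g\|_{L^2}^2\big)^j .$$

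Take a $1/4$-net of the unit sphere of $\mathbb R^j\subset\mathbb R^k$ with at most $9^j$ points. Then $\omega\le2\max u^\top Ov$, the maximum being over pairs in the net, and $\mathbb E(u^\top Ov)^{4j}\le(4j/k)^{2j}$. Thus $\mathbb E\omega^{4j}\le(144j/k)^{2j}$.

With $\eta^2=\|g\|_{L^2}^2+k\|g_2\|_{L^2}^2$, Minkowski's inequality now gives $\|\Pi F_j\|_{L^2}\le(144j\eta/k)^j$. Since $\binom kj\le(ek/j)^j$, we obtain
$$d_{\rm TV}(VO,Z)\le\tfrac12\sum_{j\ge1}(400\eta)^j .$$
This proves the claim if $\eta\le1/800$, and the claim is trivial otherwise. $\square$

*Proof of Lemma 3.2.* Constants here may depend on $K$, and we may assume that $\varepsilon$ is small in terms of $K$. Then $\bar h={\rm tr}H/p$ satisfies $|\bar h|\le2Kr/\sqrt{np}\le1/2$. The matrix $J=(H-\bar hI_p)/(1+\bar h)$ has trace zero, with $\|J\|^2\le Cp/n$ and $\|J\|_F^2\le Crp/n$. Put $t_i=U_i^\top JU_i$. Whenever $t_i>-1$,
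$$\frac{\xi_iX_i}{(X_i^\top BX_i)^{1/2}}=(1+\bar h)^{-1/2}\,\Sigma^{1/2}\frac{\xi_iU_i}{(1+t_i)^{1/2}} .$$
The first factor disappears under $[\cdot]$.

We drop the index $i$. Since $pt=\mathbb E[Z_1^\top JZ_1\mid U_1]$, Jensen's inequality bounds the moments and the Laplace transform of $pt$ by those of a centred Gaussian quadratic form. Therefore
$$\mathbb Et^4\le C\Big(\frac r{np}\Big)^2,\qquad \Pr(|t|>u)\le2\exp\Big\{-c\min\Big(\frac{npu^2}r,\sqrt{np}\,u\Big)\Big\}.\tag{5}$$
Let $t_0=\eta\sqrt{m/p}$ and $\bar t=t\,\mathbf 1_{\{|t|\le t_0\}}$. If the constant $\eta\le1/4$ is small enough and $r/n\le\eta$, then (5) gives $\Pr(|\bar t|>u)\le2e^{-4pu^2}$ for all $u$. Hence $\mathbb Ee^{2p\bar t^2}\le3$. It also gives $n\Pr(t\ne\bar t)\le2ne^{-c\sqrt n}\le C\varepsilon$. It thus suffices to apply Lemma 3.1 to the columns $\xi U/(1+\bar t)^{1/2}$.

Their density $1+g$ is even. Comparing two gamma laws conditionally on $U$, we find
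$$\|g\|_{L^2}^2=\mathbb E\Big(\frac{(1+\bar t)^2}{1+2\bar t}\Big)^{p/2}-1\le\mathbb E\big[p\bar t^2e^{p\bar t^2}\big]\le p\,(3\mathbb Et^4)^{1/2}\le\frac{Cr}n .$$
Next, $\Gamma-I_p=\mathbb E[s\,pUU^\top]$ with $s=(1+\bar t)^{-1}-1$. We have $\mathbb Es^2\le2\mathbb Et^2$ and, because $\mathbb Et=0$, also $|\mathbb Es|\le2\mathbb Et^2/t_0$. For symmetric $T$ of trace zero, Jensen's inequality gives $\mathbb E(pU^\top TU)^2\le2\|T\|_F^2$. Splitting $\Gamma-I_p$ into its trace-free and scalar parts, we get
$$k\|\Gamma-I_p\|_F^2\le n\{2\mathbb Es^2+p(\mathbb Es)^2\}\le C\Big(\frac rp+\frac{r^2}{nm}\Big)\le C\varepsilon^2 .$$
Lemma 3.1 completes the proof. $\square$

*Proof of Lemma 3.3.* Both constructions below select a point from an open set determined by the directions. For measurability, we take the first such point in a fixed dense sequence, and we put $B=I_p$ if there is none. Let $C_0$ be a large absolute constant.

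*Case 1: $n>C_0p$.* Put $k=\lfloor n/2\rfloor$ and $\eta=C_1\sqrt{p/k}$. Here $C_1$ is large, and $C_0$ is large enough that $\eta\le1/10$. Call $S\in\mathcal M_r$ *compatible* if the vectors $x_i=S^{-1/2}X_i/\|S^{-1/2}X_i\|$ satisfy
$$\Big\|\frac pk\sum_{i\le k}x_ix_i^\top-I_p\Big\|<\eta,\qquad \max_\Pi\Big\|\frac pk\sum_{i\le k}\|\Pi x_i\|^2x_ix_i^\top\Big\|<\frac14,\tag{6}$$
where $\Pi$ ranges over the orthogonal projections of rank at most $2r$. Take $B=S^{-1}$ for a compatible $S$.

The true $\Sigma$, for which $x_i=U_i$, is compatible with probability at least $1-Ce^{-p}$. Indeed, the first inequality in (6) follows from (F3). It implies that the weights $\|\Pi U_i\|^2\in[0,1]$ sum to at most $q=\lceil4rk/p\rceil$. By (F3) and a union bound, the second quantity in (6) is then at most
$$\max_{|\mathcal I|=q}\frac pk\Big\|\sum_{i\in\mathcal I}U_iU_i^\top\Big\|\le C\Big(\frac pk+\frac qk\log\frac{ek}q\Big)<\frac14 .$$

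Suppose that both $\Sigma$ and $S$ are compatible. The matrix $H=\Sigma^{1/2}(S^{-1}-\Sigma^{-1})\Sigma^{1/2}$ has rank at most $2r$. Let $\Pi$ project on its range, and let $h\ge0$ be its largest eigenvalue, with unit eigenvector $v$. The first inequality in (6) for $S$ gives
$$\frac pk\sum_i\frac{U_iU_i^\top}{1+U_i^\top HU_i}\preceq(1+\eta)(I_p+H)^{-1}.$$
Put $w_i=(p/k)(v^\top U_i)^2$. The Cauchy–Schwarz inequality and (6) for $\Sigma$ yield
$$\frac{1+\eta}{1+h}\ge\sum_i\frac{w_i}{1+h\|\Pi U_i\|^2}\ge\frac{(1-\eta)^2}{1+\eta+h/4}.$$
Hence $h\le8\eta$, that is, $S^{-1}\preceq(1+8\eta)\Sigma^{-1}$. Exchanging $S$ and $\Sigma$ gives the reverse comparison, so $\|H\|\le8\eta$.

*Case 2: $n\le C_0p$.* Keep only $k=\lfloor m/400\rfloor\ge cn$ columns, and put $\tau=5\sqrt{kp}\le p/4$. Rescale the directions by positive factors into a matrix $\tilde Y$ such that all eigenvalues of
$$N=\tilde Y^\top\tilde Y-pI_k,$$
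except possibly the $r$ largest, lie in $(-\tau,\tau)$. Let $\Phi=\varphi(N)$ with $\varphi(x)=x^{-1}\mathbf 1_{\{x\ge\tau\}}$, and take
$$B=I_p-\tilde Y\Phi\tilde Y^\top .$$
Then ${\rm rank}\,H\le2r$.

Put $W=Z^\top Z-pI_k$. By (F1) and a union bound, the following hold with probability at least $1-Ce^{-cm}$: $\|W\|<\tau$, and every submatrix formed by at least $k-2r$ columns of $G$ has $s_{\min}\ge\sqrt k/2$. We work on this event. By Weyl's inequality, $\tilde Y=Y$ is a possible choice, so a rescaling exists.

The selected matrix is $\tilde Y=YD$ for some positive $D={\rm diag}(d_i)$. With $\tilde W=DZ^\top ZD-pI_k$, we have
$$N=DG^\top\Lambda GD+\tilde W,\qquad (p-\tau)D^2\preceq\tilde W+pI_k\preceq(p+\tau)D^2.\tag{7}$$
At most $r$ indices satisfy $(p-\tau)d_i^2\ge p+\tau$, since $N\succeq\tau I$ on the corresponding coordinate subspace. At most $r$ indices satisfy $(p+\tau)d_i^2\le p-\tau$. Otherwise their coordinate subspace would meet $\ker(GD)$, contradicting $N\succ-\tau I_k$. The remaining indices form a set $\mathcal I$ with $|\mathcal I|\ge k-2r$, on which $|d_i^2-1|\le3\tau/p$.

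Choose a left inverse $R$ of $DG^\top$ whose columns outside $\mathcal I$ vanish and with $\|R\|\le C/\sqrt k$. Pad it with zero rows to size $p\times k$, and put $F=ZD-R\tilde W$. Since $\tilde WD^{-1}=DW+p(D-D^{-1})$, the bounds on $\mathcal I$ give
$$\|DR^\top\|\le C/\sqrt k,\qquad \|R\tilde WD^{-1}\|\le C\sqrt p,\qquad \|FD^{-1}\|\le C\sqrt p .\tag{8}$$
Let $\Pi=N\Phi$, which is a spectral projection of $N$. By (7), $(p-\tau)D^2\preceq N+pI_k$, and so
$$\|D\Phi^{1/2}\|^2\le2/\tau,\qquad \|D(I_k-\Pi)\|^2\le2,\qquad \|D\Pi R^\top\|\le C/\sqrt k .\tag{9}$$
The third bound follows from the second and (8).

By construction, $\Sigma-I_p=R(N-\tilde W)R^\top$ and $\Sigma^{1/2}\tilde Y=F+RN$. Therefore
$$H=RN(I_k-\Pi)R^\top-R\tilde WR^\top-F\Phi F^\top-F\Pi R^\top-R\Pi F^\top .$$
By (8), (9) and $\|N(I_k-\Pi)\|\le\tau$, each term has norm at most $C\sqrt{p/k}\le C\sqrt{p/n}$. $\square$

*Proof of Lemma 3.4.* Put $k=n_1$. For a $p\times k$ matrix $y$, let $T(y)$ be the sum of the $k-r$ smallest eigenvalues of $y^\top y$. Let $T_j$ be $n_j/k$ times the value of $T$ at the first $k$ columns of $Y^{(j)}$. Then $Y^{(j)}/\sqrt{T_j}$ is a function of $[Y^{(j)}]$. Draw independent $\nu_j^*\sim\chi_{n_jp}$ and define
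$$\mathcal J=\big[\big(\nu_1^*Y^{(1)}/\sqrt{T_1},\ \nu_2^*Y^{(2)}/\sqrt{T_2}\big)\big].$$

The norm $\nu_j=\|Z^{(j)}\|_F\sim\chi_{n_jp}$ is independent of $V_j=Y^{(j)}/\nu_j$, and $\beta_j=T_j/\nu_j^2$ is a function of $V_j$. We have
$$[Y]=[(\nu_1V_1,\nu_2V_2)],\qquad \mathcal J=[(\nu_1^*\sqrt{\beta_2/\beta_1}\,V_1,\nu_2^*V_2)].$$
The law of $\log\nu_1^2$ has Fisher information $kp/2$ for location. Conditioning on $(V_1,V_2)$ therefore gives
$$d_{\rm TV}(\mathcal J,[Y])\le\mathbb E\min\{1,\sqrt{np}\,|\log(\beta_1/\beta_2)|\}.\tag{10}$$

We now bound the variance of $\beta_1$, omitting the block superscript. The locally Lipschitz function $f(Z)=T(\Sigma^{1/2}Z)-\|Z\|_F^2$ has, almost everywhere, the gradient
$$\nabla f=2(\Sigma-I_p)Z\Pi-2Z(I_k-\Pi),$$
where $\Pi$ projects on the $k-r$ lowest eigenvectors of $Y^\top Y$. Both terms have rank at most $r$.

With $W=Z^\top Z-pI_k$, Weyl's inequality gives $\|(Y^\top Y-pI_k)\Pi\|\le\|W\|$. Hence $\|G^\top\Lambda G\Pi\|\le2\|W\|$, and so $\|\Lambda G\Pi\|\le2\|W\|/s_{\min}(G)$, whatever $\Lambda$ is. By (F1), $\mathbb E\|W\|^4\le C(nM)^2$ and $\mathbb E\|Z\|^2\le CM$. The Gaussian Poincaré inequality and (F2) then yield ${\rm Var}f\le CrM$. Since $\mathbb E[f\mid\beta_1]=kp(\beta_1-1)$, we conclude that
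$$np\,{\rm Var}\,\beta_1\le CrM/(np)=C\varepsilon^2 .$$

Also, $\|Z\|_F^2-r\|Z\|^2\le T(Y)\le\|Z\|_F^2$. Hence $\beta_1\le1$ and $b:=\mathbb E\beta_1\ge1-C\varepsilon^2\ge1/2$. If $n$ is even, $\beta_2$ has the law of $\beta_1$. If $n$ is odd, it is a copy of $\beta_1$ multiplied by $(n_2/k)\,{\rm Beta}(kp/2,p/2)$, a factor with mean one and variance at most $2/(k^2p)$. In both cases, $np\,\mathbb E(\beta_j-b)^2\le C\varepsilon^2$ for $j=1,2$.

Outside an event of probability at most $C\varepsilon^2$, both $\beta_j$ exceed $1/4$, and then $|\log(\beta_1/\beta_2)|\le4|\beta_1-\beta_2|$. The result follows from (10). $\square$

*Proof of Lemma 3.5.* Put $\gamma=n\lambda=\kappa\sqrt{np}$ and $b=8\sqrt{np}\le\gamma/8$. Let $\mathcal E$ be the event that the $m$ squared singular values of $Z$ lie within $b$ of $M$ and that
$$\tfrac34nI_r\preceq GG^\top\preceq\tfrac32nI_r,\qquad \|Z\|_F^2\ge\tfrac34np .$$
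By (F1), $\Pr(\mathcal E^c)\le Ce^{-cm}$. The row space of $G$ is contained in that of $Z$. On $\mathcal E$, the min–max principle applied to $Y^\top Y=Z^\top Z+\lambda G^\top G$ therefore gives
$$M+\tfrac58\gamma\le a_r\le a_1\le M+2\gamma,\qquad |a_j-M|\le b\quad(r<j\le m),\tag{11}$$
$$\sum_{j>r}a_j\ge\|Z\|_F^2-r\|Z\|^2\ge np/2 .\tag{12}$$
In particular, $a_1\le3\kappa M$, $a_r-a_{r+1}\ge\gamma/2$ and $a_{r+1}\ge M/2$. Set
$$\rho=(1+\lambda)n/(6\kappa M).$$

(i) If $v$ is a unit vector and $u=Yv/\|Yv\|$, then
$$\|Pu\|^2=(1+\lambda)\|Gv\|^2/\|Yv\|^2 .\tag{13}$$
For $v$ in the span of the first $r$ right singular vectors of $Y$, we have $\lambda\|Gv\|^2=\|Yv\|^2-\|Zv\|^2\ge\gamma/2$. So $n/2\le\|Gv\|^2\le3n/2$, and $\rho\hat P\preceq\hat PP\hat P\preceq9\kappa\rho\hat P$ on $\mathcal E$.

(ii) Let $v$ be the $(r+1)$th right singular vector. On $\mathcal E$, we have $\|\lambda G^\top Gv\|=\|(a_{r+1}I_n-Z^\top Z)v\|\le2b$, whence $\|Gv\|^2\le342n/\kappa^2$. By (13),
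$$P_{r+1,r+1}\le4104\rho/\kappa\le\rho/640 .$$

To handle $\mathcal E^c$, note that $\zeta=\max_{j\le m}P_{jj}$ satisfies $\mathbb E\zeta^2\le C\rho^2$. If $p\le2n$, this holds because $\rho\ge c$. Otherwise it follows from (F1), (F2) and $\zeta\le(1+\lambda)\|G\|^2/s_{\min}(Z)^2$. By the Cauchy–Schwarz and Markov inequalities, the event
$$\mathcal G=\big\{a_r-a_{r+1}\ge\gamma/2,\ \ \mathbb E[\zeta\mathbf 1_{\mathcal E^c}\mid Y]\le\rho/640\big\}$$
has probability at least $1-Ce^{-cm}$. On $\mathcal G$, we have $\mathbb E[P_{r+1,r+1}\mid Y]\le\rho/320$ and $\mathbb E[P_{jj}\mid Y]\le C\rho$ for $j\le r$.

For $j\ne l$, the prior integral of $P_{jl}\exp\{h\,{\rm tr}(AP)/2\}$ is unchanged when $P$ is rotated in the plane of $u_j$ and $u_l$. Differentiating with respect to the angle and using (1), we obtain
$$h(a_j-a_l)\,\mathbb E[P_{jl}^2\mid Y]=\mathbb E[P_{jj}-P_{ll}\mid Y].$$
Thus $\mathbb E[P_{ll}\mid Y]$ is nonincreasing in $l$, which gives the first bound in (ii). The second follows from the same identity and $h\gamma\rho=\kappa m/6$.

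(iii) The law of ${\rm tr}(\hat PP)$ given $P$ does not depend on $P$, so we fix $P$. Let $\varphi(x)$ equal $0$ for $x\le M+\gamma/4$ and $1/x$ for $x\ge M+\gamma/2$, with linear interpolation in between. On $\mathcal E$,
$${\rm tr}(\hat PP)=(1+\lambda)\,{\rm tr}\{G^\top G\,\varphi(Y^\top Y)\},$$
with $\|G^\top G\|_F\le Cn\sqrt r$ and $\|\varphi(Y^\top Y)\|_F\le\sqrt r/M$.

The function $\varphi$ is $4/(\gamma M)$-Lipschitz, and hence so is its action on symmetric matrices in Frobenius norm. Between any two points of $\mathcal E$, the maps $Z\mapsto G^\top G$ and $Z\mapsto Y^\top Y$ have Lipschitz constants $C\sqrt n$ and $C\sqrt M$. So ${\rm tr}(\hat PP)$ is Lipschitz on $\mathcal E$ with constant
$$C(1+\lambda)\Big(\frac{\sqrt{nr}}M+\frac{n\sqrt{rM}}{\gamma M}\Big)\le C\rho\varepsilon .$$
Extend it to all $Z$ with the same constant, and let $\mu$ be the mean of the extension. The Poincaré and Chebyshev inequalities give (iii). $\square$

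*Proof of Lemma 3.6.* Write $Y_i=\xi_i\Sigma^{1/2}U_i$ with $\xi_i=\|Z_i\|$. Replace the $\xi_i$ by independent copies $\xi_i^*$, and denote the resulting objects by $Y^*,A^*,\hat P^*,\mathcal E^*$. The directions are unchanged, so $(Q,\hat P^*)$ has the law of $(Q,\hat P)$. By the triangle inequality, it suffices to show that $\|\hat P-\hat P^*\|_F^2\ge c\varepsilon^2$ with probability at least $c$.

Put
$$\Xi=(I_p-\hat P)A^*\hat P=\sum_i\xi_i^{*2}N_i,\qquad N_i=\xi_i^{-2}(I_p-\hat P)Y_iY_i^\top\hat P .$$
Let $\Pi$ project on the common column space of $Y$ and $Y^*$. The commutator of $A^*$ and $\hat P$ equals that of $A^*-M\Pi$ and $\hat P-\hat P^*$. By (11),
$$\|\Xi\|_F\le4\gamma\|\hat P-\hat P^*\|_F\quad\text{on }\mathcal E^*.\tag{14}$$
The $\xi_i^{*2}$ are independent, with variance $2p$ and kurtosis at most 15. Conditionally on $(P,Y)$, we thus have $\mathbb E\|\Xi\|_F^2\ge2p\sum_i\|N_i\|_F^2$ and $\mathbb E\|\Xi\|_F^4\le C(\mathbb E\|\Xi\|_F^2)^2$. By the Paley–Zygmund inequality, with conditional probability at least $c$,
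$$\|\Xi\|_F^2\ge p\sum_i\xi_i^{-4}\|\hat PY_i\|^2\|(I_p-\hat P)Y_i\|^2 .\tag{15}$$

It remains to bound this sum from below. Let $o=z/\|z\|$ with $z\sim\mathcal N_n(0,I_n)$, and let $b_j\ge0$ sum to one. Since $\|z\|$ is independent of $o$ and $\Pr(\|z\|^2\le2n)\ge1/2$,
$$\Pr\Big(\sum_jb_jo_j^2\le\frac\eta n\Big)\le2\Pr\Big(\sum_jb_jz_j^2\le2\eta\Big)\le2e\prod_j(1+b_j/\eta)^{-1/2}\le2e\sqrt\eta .$$
Given $A$, each $Y_i$ is distributed as $\sum_{j\le m}\sqrt{a_j}\,o_ju_j$. For a small absolute constant $\eta$, each index $i$ therefore satisfies
$$\xi_i^2\le\frac p\eta,\qquad \|\hat PY_i\|^2\ge\frac\eta n\sum_{j\le r}a_j,\qquad \|(I_p-\hat P)Y_i\|^2\ge\frac\eta n\sum_{j>r}a_j$$
with probability at least $7/8$. By Markov's inequality, at least half of the indices do so with probability at least $3/4$. If $\mathcal E$ also holds, then (11) and (12) show that the right-hand side of (15) is at least $\eta^4rM/4$. Combining this with (14), we obtain
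$$\|\hat P-\hat P^*\|_F^2\ge c\,rM/\gamma^2\ge c\,\varepsilon^2$$
with probability at least $c-Ce^{-cm}$, as required. $\square$
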